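# Bellman Eluder Dimension Revisited: Minimax Regret, With and Without Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin, Liu and Miryoosefi (2021) proved that their algorithm GOLF has regret $\tilde O(H\sqrt{dK\log N})$ over $K$ episodes of length $H$, provided the function class is realizable and complete. Here $d$ is the Bellman Eluder (BE) dimension and $N$ is a covering number. We give an algorithm with regret $\tilde O(\sqrt{dK(H+\log N)})$, up to a lower-order term. Since $\log N=\Omega(H)$ for nondegenerate classes, this removes the factor $H$, and a lower bound shows that the new rate is minimax optimal. When the BE dimension is taken over roll-in distributions, our algorithm needs only realizability. In that setting, the earlier sample complexity was quadratic in $d$ and the earlier regret was of order $K^{2/3}$. The result also determines the minimax regret under linear Bellman completeness with bounded total reward.

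## 1 Introduction

Reinforcement learning (RL) in large state spaces relies on a class $\mathcal F$ of candidate value functions. The BE dimension of Jin, Liu and Miryoosefi (2021) measures how hard it is to explore with such a class. It is small both for problems of low Bellman rank and for problems of low Eluder dimension. Their main result (Theorem 15) bounds the regret of GOLF by $\tilde O(H\sqrt{dK\log N})$ when the total reward of an episode is at most one.

This theorem has two weaknesses. First, it assumes *completeness*: the learner must know a small class containing every Bellman backup of $\mathcal F$. Their analysis of OLIVE (Jiang et al., 2017) avoids this assumption, but needs $\tilde O(H^3d^2\log N/\epsilon^2)$ episodes to find an $\epsilon$-optimal policy. Second, it charges unit variance to each of the $H$ steps, although the total variance of $V^\star$ along a trajectory is at most one. Existing online methods that exploit this fact require much more than completeness. We therefore ask:

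**What is the optimal regret for problems of low BE dimension, and does attaining it require completeness?**

Write $\Lambda=H+\log N$. Our contributions are as follows.

- We design an algorithm, ROPE, with regret $\tilde O(\sqrt{dK\Lambda}+d^2H\Lambda)$ under the assumptions of GOLF. Up to logarithms, its guarantee is also never worse than that of GOLF (Theorem 6).
- For the BE dimension over roll-in distributions, we prove the same bound under realizability alone.
- We show that the term $\sqrt{dK\Lambda}$ is unavoidable, even with completeness (Theorem 8).

The table compares leading terms. Here $d_{\rm lin}$ is the feature dimension and $A$ is the number of actions.

| Setting | Earlier bound | This paper |
|---|---|---|
| Regret, BE dimension, completeness | $H\sqrt{dK\log N}$ (Jin et al., 2021) | $\sqrt{dK\Lambda}$ |
| Regret, Q-type Bellman rank, no completeness | order $K^{2/3}$ (Liu et al., 2025b) | $\sqrt{dK\Lambda}$ |
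| Regret, linear completeness | $d_{\rm lin}H\sqrt K$ (Zanette et al., 2020) | $d_{\rm lin}\sqrt{HK}$ |
| Episodes, Q-type BE dimension, no completeness | $H^3d^2\log N/\epsilon^2$ (Jin et al., 2021) | $d\Lambda/\epsilon^2$ |
| Episodes, V-type BE dimension, no completeness | $H^3d^2A\log N/\epsilon^2$ (Jin et al., 2021) | $H^2dA\Lambda/\epsilon^2$ |

### 1.1 Related works

**RL with completeness.** Later work extends GOLF to other algorithms and complexity measures (Dann et al., 2021; Xie et al., 2023) and to instance-dependent bounds (Bakhtiari et al., 2026). Choosing the confidence radius of GOLF separately for each step already gives $\tilde O(\sqrt{dHK\Lambda})$. We know of no better worst-case bound under the same assumptions, and our leading term is smaller by a further factor $\sqrt H$.

**RL without completeness.** The sample complexities of Jiang et al. (2017) and Du et al. (2021) are quadratic in the dimension. For on-policy bilinear classes, Foster et al. (2023) obtain regret of order $K^{3/4}$, which Liu et al. (2025b) improve to $K^{2/3}$. Regret of order $\sqrt K$ is known for linear $Q^\star/V^\star$ (Liu et al., 2025a), and for V-type Bellman rank with a polynomial dependence on the number of actions (Dong et al., 2020).

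**Optimal dependence on the horizon.** The total variance argument (Azar et al., 2017), combined with weighted regression (Zhou et al., 2021), gives regret $\tilde O(d_{\rm lin}\sqrt{HK})$ in linear MDPs (He et al., 2023; Agarwal et al., 2023). Agarwal et al. also treat nonlinear classes, but assume closure under first- and second-moment backups of arbitrary bounded functions. Under linear completeness alone, Zanette et al. (2020) obtain $\tilde O(d_{\rm lin}H\sqrt K)$. Their matching lower bound concerns a wider model that allows unit reward noise at every step, so it does not conflict with our result. Fan (2026) gives a polynomial-time algorithm for linear completeness, with a larger sample complexity.

**Relation to Xi and Xie (2026).** This is the closest work in technique. Given a generative model and a covering distribution, they obtain a sample complexity linear in the horizon under realizability. They resample state-action pairs according to a harmonic allocation and apply an empirical Bernstein test. Our mean test is the analogue of their test for whole policies, and the ratio $q_i$ in Appendix B.2 appears in their analysis. Such allocations go back to Levin's work investment strategy (see Goldreich, 2017). Our learner has neither resets nor coverage, so it must also control the variance of a candidate under *other* policies. The return test and the forecast weights below serve this purpose. The weights use defensive forecasting (Vovk et al., 2005).

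## 2 Preliminaries

We work in the setting of Jin et al. (2021). An episodic MDP has states $\mathcal S$, actions $\mathcal A$, horizon $H$, transitions $\mathbb P_h$ and a fixed initial state $s_1$. Rewards $r_h(s,a)$ are deterministic and nonnegative, and they sum to at most one along every sequence. Value functions are denoted by $V_h^\pi,V_h^\star,Q_h^\star$. We abbreviate $V^\pi=V_1^\pi(s_1)$ and $V^\star=V_1^\star(s_1)$. The regret $\mathrm{Reg}(K)$ is the sum of $V^\star-V^\pi$ over the policies $\pi$ used in $K$ episodes.

### 2.1 Function approximation

The learner is given $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$, where each $\mathcal F_h$ consists of functions $\mathcal S\times\mathcal A\to[0,1]$. Put $f_{H+1}=0$ and $V_{f,h}(s)=\max_af_h(s,a)$. Let $\pi_f$ be the greedy policy of $f$, under a fixed tie-breaking rule. The Bellman operator is
$$(\mathcal T_hf_{h+1})(s,a)=r_h(s,a)+\mathbb E_{s'\sim\mathbb P_h(\cdot\mid s,a)}V_{f,h+1}(s').$$

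**Assumption 1 (Realizability).** $Q^\star\in\mathcal F$.

**Assumption 2 (Generalized completeness).** The learner knows a class $\mathcal G=\mathcal G_1\times\dots\times\mathcal G_H$ of $[0,1]$-valued functions with $\mathcal T_h\mathcal F_{h+1}\subseteq\mathcal G_h$ for every $h$.

Covering numbers $\mathcal N_{\mathcal F}(\cdot)$ refer to the metric $\max_h\|f_h-g_h\|_\infty$. Define the Bellman residual, its sample version on a trajectory, and the return from step $h$ by
$$\phi_{f,h}=f_h-\mathcal T_hf_{h+1},\qquad \ell_h(f)=f_h(s_h,a_h)-r_h-V_{f,h+1}(s_{h+1}),\qquad R_h=\sum_{j\ge h}r_j .$$
Both $\phi_{f,h}$ and $\ell_h(f)$ lie in $[-2,1]$ and depend on $f$ only through $(f_h,f_{h+1})$. Given the trajectory up to $(s_h,a_h)$, the difference $\ell_h(f)-\phi_{f,h}(s_h,a_h)$ has mean zero and absolute value at most one. Also $\phi_{Q^\star,h}=0$. Telescoping along a trajectory of $\pi_f$ gives
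$$V_{f,1}(s_1)-V^{\pi_f}=\sum_{h=1}^H\mathbb E_{\pi_f}\,\phi_{f,h}(s_h,a_h).\tag{1}$$

### 2.2 Bellman Eluder dimension

**Definition 3 (Distributional Eluder dimension).** Let $\Phi$ be a function class and $\Pi$ a family of distributions. A sequence $\mu_1,\dots,\mu_n\in\Pi$ is *$\epsilon$-independent* if, for each $t$, some $\phi\in\Phi$ satisfies $\sum_{i<t}(\mathbb E_{\mu_i}\phi)^2\le\epsilon^2$ and $|\mathbb E_{\mu_t}\phi|>\epsilon$. The greatest length of such a sequence, over all $\epsilon\ge\omega$, is $\dim_{\rm DE}(\Phi,\Pi,\omega)$.

**Definition 4 (BE dimension).** $\dim_{\rm BE}(\mathcal F,\Pi,\omega)=\max_h\dim_{\rm DE}(\{\phi_{f,h}:f\in\mathcal F\},\Pi_h,\omega)$.

Two families are used. The roll-in family $\mathcal D_{\mathcal F}$ contains the laws of $(s_h,a_h)$ under the policies $\pi_f$, $f\in\mathcal F$. The family $\mathcal D_\Delta$ contains all point masses. We replace a dimension of zero by one.

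We use one known fact (Jin et al., 2021, proof of Proposition 11). If $\mathbb E_\mu\phi=\langle\theta_\phi,x_\mu\rangle$ for vectors in $\mathbb R^k$ with $\|\theta_\phi\|_2\|x_\mu\|_2\le\zeta$, then
$$\dim_{\rm DE}(\Phi,\Pi,\omega)=O(1+k\log(1+\zeta/\omega)).\tag{2}$$

## 3 Algorithm ROPE

ROPE (**R**andom-length **OP**timistic **E**limination) plays the most optimistic surviving function for a random number of episodes. It then discards the functions that fail a test.

**Parameters.** Let $\rho=2/K$ and $\iota=\lceil c\log(2KH/\delta)\rceil$, where $c$ is a large absolute constant. Let $\mathcal Z_h$ be a maximal subset of $\mathcal F_h$ with pairwise distances greater than $\rho$. Put $\mathcal Z=\prod_{h\le H}\mathcal Z_h$ and $\mathcal Z_{H+1}=\{0\}$. Define $\mathcal Y_h\subseteq\mathcal G_h$ in the same way, and set $|\mathcal Y_h|=1$ if no class $\mathcal G$ is given. By maximality, these sets are $\rho$-covers. Put
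$$\beta_h=\iota+\log(|\mathcal Z_h||\mathcal Z_{h+1}||\mathcal Y_h|),\qquad\bar\beta=\sum_h\beta_h,\qquad D_0=2\sqrt{K\iota}+\bar\beta .$$

> **Algorithm 1 (ROPE).** For $D=D_0,2D_0,4D_0,\dots$, run $\iota$ epochs with budget $D$. Stop after $K$ episodes in total. Epochs share no data.
>
> An epoch starts with $\mathcal B^0=\mathcal Z$ and a counter equal to zero. In round $t=1,2,\dots$:
>
> 1. **Choose** $f^t\in\arg\max_{f\in\mathcal B^{t-1}}V_{f,1}(s_1)$, or any $f^t\in\mathcal Z$ if $\mathcal B^{t-1}$ is empty. Put $\pi^t=\pi_{f^t}$ and $U^t=V_{f^t,1}(s_1)$.
> 2. **Draw** an independent $n_t\in[K]$ with $\Pr(n_t\ge n)=1/n$ for $n\in[K]$.
> 3. **Execute** $\pi^t$ for $n_t$ episodes, adding $U^t-R_1$ to the counter after each. End the epoch as soon as the counter exceeds $D$.
> 4. **Update** $\mathcal B^t$ to the set of $f\in\mathcal B^{t-1}$ that pass the tests below at every step $h$.

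The first episode of a round is called its *probe*. A superscript $i$ refers to the probe of round $i$, and $x_h^i=(s_h^i,a_h^i)$.

**Mean test.** With sums over the $n_t$ episodes of the current round, require
$$\Big|\sum\ell_h(f)\Big|\le3\sqrt{\iota\sum\ell_h(f)^2}+18\iota .$$
This threshold does not depend on the size of $\mathcal F$.

**Return test.** Require $\mathcal L_h^t(f)\le\min_{f'\in\mathcal Z}\mathcal L_h^t(f')+50D$, where
$$\mathcal L_h^t(f)=\sum_{i\le t}\Big[(f_h(x_h^i)-R_h^i)^2+(V_{f,h}(s_h^i)-R_h^i)^2\Big].$$

These two tests suffice for the family $\mathcal D_{\mathcal F}$. When $\mathcal G$ is given, we add a third test to handle $\mathcal D_\Delta$. It uses variance forecasts supplied by the following lemma.

**Lemma 5 (Forecasting).** Let $J$ be a finite set. In round $i$, a forecaster sees continuous functions $\psi_{i,j}:[0,1]\to[0,1]$ for $j\in J$, chooses $p_i\in[0,1]$, and then sees $y_i\in[0,1]$. There is a deterministic rule such that, for all $t$ and $j$,
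$$\sum_{i\le t}\psi_{i,j}(p_i)(y_i-3p_i)\le4\log(|J|+1),\qquad\sum_{i\le t}(p_i-3y_i)\le4\log(|J|+1).$$

Let $\kappa_h=\sqrt{D/\beta_h}\ge1$. For each $h$ and $f'\in\mathcal Z$, run this rule with $J=\mathcal Z_h-\mathcal Y_h$ and
$$y_i=\tfrac14\ell_h^i(f')^2,\qquad\psi_{i,u}(p)=\Big(\frac{u(x_h^i)}{p+1/H+\kappa_h|u(x_h^i)|}\Big)^2 .$$
Put $v_h^i(f')=p_i+1/H$. This weight is determined once $x_h^i$ is seen, and it depends on $f'$ only through $(f'_h,f'_{h+1})$.

**Pointwise test.** Let $\eta=1/200$. For every $g\in\mathcal Y_h$ and $f'\in\mathcal Z$, put $u_i=(f_h-g)(x_h^i)$. For each of the two sequences
$$b_i=u_i\qquad\text{and}\qquad b_i=\frac{u_i}{v_h^i(f')+\kappa_h|u_i|},$$
require $\sum_{i\le t}\big[\eta b_i\ell_h^i(f)-\eta^2b_i^2\ell_h^i(f)^2\big]\le3\beta_h$.

Like GOLF and OLIVE, the algorithm is not computationally efficient in general. It does not need to know $d$.

### 3.1 Theoretical guarantees

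**Theorem 6 (Regret of ROPE).** Let $K\in\mathbb N$, $\delta\in(0,1]$ and $\omega=1/\sqrt{HK}$. Consider either of the following cases.

(a) Assumption 1 holds, $N=\mathcal N_{\mathcal F}(1/K)$, and $d=\dim_{\rm BE}(\mathcal F,\mathcal D_{\mathcal F},\omega)$.

(b) Assumptions 1 and 2 hold, $N=\mathcal N_{\mathcal F\cup\mathcal G}(1/K)$, and $d=\min_{\Pi\in\{\mathcal D_{\mathcal F},\mathcal D_\Delta\}}\dim_{\rm BE}(\mathcal F,\Pi,\omega)$.

Put $\Lambda=H+\log N$. With probability at least $1-\delta$,
$$\mathrm{Reg}(K)\le\tilde O\Big(\min\Big\{\sqrt{dK\Lambda}+d^2H\Lambda,\ \sqrt{dHK\Lambda}\Big\}\Big),$$
where $\tilde O$ hides only a fixed polynomial in $\log(2KH/\delta)$. The second bound in the minimum also holds with $\omega=1/\sqrt K$.

Case (b) has exactly the assumptions of the GOLF theorem. Since $H\Lambda\le H^2(1+\log N)$, the second bound recovers the GOLF rate up to logarithms, at its original scale $1/\sqrt K$. The first bound uses a slightly finer scale, which costs only a logarithm under (2), and it equals $\tilde O(\sqrt{dK\Lambda})$ once $K\ge d^3H^2\Lambda$. If each $\mathcal F_h$ contains two functions more than $2/K$ apart, then $N\ge2^H$, and this rate is $\tilde O(\sqrt{dK\log N})$.

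Dividing by $K$ gives a sample complexity bound.

**Corollary 7 (Sample complexity of ROPE).** In either case, with probability at least $1-\delta$, the uniform mixture of the $K$ executed policies is $\epsilon$-optimal whenever
$$K\ge\mathrm{polylog}(2KH/\delta)\cdot\Big(\frac{d\Lambda}{\epsilon^2}+\frac{d^2H\Lambda}{\epsilon}\Big).$$

As an example, take the linear completeness setting or the linear $Q^\star/V^\star$ setting of Du et al. (2021), with polynomially bounded norms. Both have Q-type Bellman rank $O(d_{\rm lin})$ and $\log N=\tilde O(Hd_{\rm lin})$. By (2), case (a) gives regret $\tilde O(d_{\rm lin}\sqrt{HK}+d_{\rm lin}^3H^2)$.

### 3.2 Key ideas in proving Theorem 6

We outline the argument for $\mathcal D_{\mathcal F}$. Full proofs are in Appendix B.

**Step 1: Replace completeness by random batch lengths.** Suppose $\ell_h(f)$ has mean $m$ and second moment $\sigma^2$ under the current policy. The mean test detects this after about $1/q$ episodes, where $q=m^2/(\sigma^2+|m|)$. A batch is that long with probability about $q$, although its expected length is only $O(\log K)$. The survival probability of $f$ therefore decays exponentially in $\sum_iq_i$. Consequently, every survivor has $\sum_iq_i=\tilde O(\beta_h)$.

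**Step 2: Give all survivors the same variances.** An Eluder argument needs weights that do not depend on $f$. On the states visited by a nearly optimal policy, the observed return has conditional mean close to $V_h^\star$. The return test thus forces the cumulative squared distance between any survivor and $Q^\star$ to be $O(D)$. This is too crude to bound Bellman errors. It is enough to replace the variances of $f$ by those of $Q^\star$, which sum to at most one per episode.

**Step 3: Close the loop.** A weighted pigeonhole lemma bounds the expected counter by $\tilde O(\sqrt{dK\Lambda}+d\sqrt{H\Lambda D})$. This is a small fraction of $D$ once $D$ reaches the first bound of the theorem, so the budget stops growing there.

## 4 Lower Bound

**Theorem 8.** Let $m\ge2$, $n\ge1$, $H\ge2$ and $K\ge mn^2H$ be integers. There are a class $\mathcal F$ with $\log|\mathcal F|=(H-1)n\log m$ and a family of MDPs with the following properties.

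1. Each MDP satisfies Assumptions 1 and 2 with $\mathcal G=\mathcal F$.
2. In each MDP, $\dim_{\rm BE}(\mathcal F,\Pi,\omega)=O(mn\log(2/\omega))$ for both families $\Pi$ and all $\omega\in(0,1]$.
3. Every algorithm has expected regret $\Omega(n\sqrt{mHK})$ on some MDP in the family.

Here $\sqrt{dK\Lambda}=\tilde O(n\sqrt{mHK})$. The leading term of Theorem 6 is therefore optimal up to logarithms throughout the range $H\lesssim\log N\lesssim dH$. The instances are linear MDPs of dimension $mn+1$. Taking $m=2$ shows that, for large $K$, the minimax regret in both linear settings above is $\tilde\Theta(d_{\rm lin}\sqrt{HK})$. The construction adapts the hard instance of Zhou et al. (2021), which corresponds to $m=2$.

## 5 Conclusion

Problems of low BE dimension can be learned with regret $\tilde O(\sqrt{dK\Lambda})$ for large $K$. This rate is optimal, and for roll-in distributions it requires only realizability. We have not optimized the logarithmic factors or the term $d^2H\Lambda$. We leave open whether completeness can be dropped for $\mathcal D_\Delta$, and whether V-type BE dimension admits regret of order $\sqrt K$.

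## References

- A. Agarwal, Y. Jin, T. Zhang. VOQL: Towards optimal regret in model-free RL with nonlinear function approximation. COLT, 2023.
- M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
- A. Bakhtiari, A. Ayoub, S. Robertson, D. Janz, C. Szepesvári. Eluder dimension: localise it! arXiv:2601.09825, 2026.
- C. Dann, M. Mohri, T. Zhang, J. Zimmert. A provably efficient model-free posterior sampling method for episodic reinforcement learning. NeurIPS, 2021.
- K. Dong, J. Peng, Y. Wang, Y. Zhou. $\sqrt n$-regret for learning in Markov decision processes with function approximation and low Bellman rank. COLT, 2020.
- S. Du, S. Kakade, J. Lee, S. Lovett, G. Mahajan, W. Sun, R. Wang. Bilinear classes: A structural framework for provable generalization in RL. ICML, 2021.
- C. Fan. Computationally efficient reinforcement learning under linear Bellman completeness. arXiv:2612.08768, 2026.
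- D. Foster, N. Golowich, J. Qian, A. Rakhlin, A. Sekhari. Model-free reinforcement learning with the decision-estimation coefficient. NeurIPS, 2023.
- O. Goldreich. *Introduction to Property Testing.* Cambridge University Press, 2017.
- J. He, H. Zhao, D. Zhou, Q. Gu. Nearly minimax optimal reinforcement learning for linear Markov decision processes. ICML, 2023.
- Z. Jia, J. Qian, A. Rakhlin, C.-Y. Wei. How does variance shape the regret in contextual bandits? NeurIPS, 2024.
- N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. ICML, 2017.
- C. Jin, Q. Liu, S. Miryoosefi. Bellman Eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. arXiv:2102.00815, 2021.
- H. Liu, C.-Y. Wei, J. Zimmert. Decision making in hybrid environments: A model aggregation approach. COLT, 2025a.
- H. Liu, C.-Y. Wei, J. Zimmert. An improved model-free decision-estimation coefficient with applications in adversarial MDPs. arXiv:2510.08882, 2025b.
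- D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
- V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. AISTATS, 2005.
- S. Xi, T. Xie. Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753, 2026.
- T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.
- A. Zanette, A. Lazaric, M. Kochenderfer, E. Brunskill. Learning near optimal policies with low inherent Bellman error. ICML, 2020.
- D. Zhou, Q. Gu, C. Szepesvári. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. COLT, 2021.

## A V-type BE Dimension and Algorithm

The V-type dimension $\dim_{\rm VBE}(\mathcal F,\mathcal D_{\mathcal F},\omega)$ is defined as in Definition 4, using the functions $s\mapsto\phi_{f,h}(s,\pi_{f,h}(s))$ and the laws of $s_h$. Up to a logarithm, it is at most the original Bellman rank of Jiang et al. (2017).

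Let $\mathcal F$ and $\mathcal A$ be finite, and take $\mathcal Z=\mathcal F$. V-type ROPE runs $K$ rounds with no budget, choosing $\pi^t$ and $n_t$ as before. For each $h$, it collects $n_t$ episodes that follow $\pi^t$ before step $h$ and take a uniformly random action at step $h$. Its only test is the mean test, applied to $\mathbf 1\{a_h=\pi_{f,h}(s_h)\}\,\ell_h(f)$ on these episodes. It outputs the uniform mixture of $\pi^1,\dots,\pi^K$.

**Theorem 9 (V-type ROPE).** Suppose Assumption 1 holds and $\epsilon\in(0,1]$. Let $d=\dim_{\rm VBE}(\mathcal F,\mathcal D_{\mathcal F},\epsilon/H)$ and $\Lambda=H+\log|\mathcal F|$. For a suitable $K$, with probability at least $1-\delta$, V-type ROPE outputs a $2\epsilon$-optimal policy after $\tilde O(H^2d|\mathcal A|\Lambda/\epsilon^2)$ episodes.

## B Proofs for ROPE

### B.1 Proof of Theorem 6

A ball of radius $1/K$ contains at most one point of $\mathcal Z$ and at most one point of $\prod_h\mathcal Y_h$. Hence $\bar\beta\le H\iota+3\log N\le3\iota\Lambda$. Since $\mathrm{Reg}(K)\le K$, we may assume $d\bar\beta\le K$. In particular, $H\le\bar\beta\le K$. Fix $f^\circ\in\mathcal Z$ within distance $\rho$ of $Q^\star$.

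Consider one epoch with budget $D\ge D_0$, and condition on everything before it. For the analysis, let it run for $K$ complete rounds, ignoring both stopping rules. The actual epoch is an initial segment of this run. Let $\tau$ be the first episode at which the counter exceeds $D$, or $\tau=K$ if this has not happened by episode $K$. Let $T$ be the round containing episode $\tau$. The event $\{t\le T\}$ is determined before round $t$ begins.

Appendix B.2 defines a *good event* of probability at least $1-\delta/(4KH)$, on which the next two lemmas hold. On this event we also have
$$\Big|\sum_{\text{first }k\text{ episodes}}(R_1-V^\pi)\Big|\le\sqrt{K\iota}\qquad\text{for all }k\le K,\tag{3}$$
where $\pi$ is the policy used in each episode.

**Lemma 10 (Optimism).** We have $f^\circ\in\mathcal B^t$ for all $t\le T$. The regret of the first $\tau$ episodes is at most $2D$.

**Lemma 11 (Sharpness).** Define distributions $\mu_h^i$ and weights $w_h^i$ in either of two ways.

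(i) $\mu_h^i$ is the law of $(s_h,a_h)$ under $\pi^i$, and $w_h^i=\mathbb E_{\pi^i}\ell_h(f^\circ)^2+1/H$.

(ii) In case (b) only, $\mu_h^i$ is the point mass at $x_h^i$, and $w_h^i=v_h^i(f^\circ)$.

For all $t\le T$, $f\in\mathcal B^t$ and $h$, the numbers $m_i=|\mathbb E_{\mu_h^i}\phi_{f,h}|$ satisfy
$$\sum_{i\le t}m_i^2=O(\iota\beta_h),\qquad\sum_{i\le t}\frac{m_i^2}{w_h^i+\kappa_hm_i}=O(\iota\beta_h).$$

We also need a deterministic lemma. It is a weighted form of the pigeonhole arguments of Russo and Van Roy (2013) and Jin et al. (2021). Variance-weighted Eluder arguments also appear in Jia et al. (2024).

**Lemma 12 (Weighted pigeonhole).** Let the functions in $\Phi$ be bounded by $2$ in absolute value. Let $\omega\in(0,1]$, $d\ge\dim_{\rm DE}(\Phi,\Pi,\omega)$ and $\kappa\ge0$. Suppose $\phi_t\in\Phi$, $\mu_t\in\Pi$ and $w_t\in[1/H,5]$ satisfy
$$\sum_{i<t}\frac{(\mathbb E_{\mu_i}\phi_t)^2}{w_i+\kappa|\mathbb E_{\mu_i}\phi_t|}\le\beta\qquad\text{for all }t\le T .$$
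Then, with $L=\lceil\log_2(10H)\rceil$,
$$\sum_{t\le T}|\mathbb E_{\mu_t}\phi_t|\le T\omega+\sqrt{8Ld\beta\sum_{t\le T}w_t}+Ld\big(2+\beta\kappa\log(2/\omega)\big).$$

**Step 1. Bounding cumulative Bellman error.** Use choice (i) of Lemma 11 if $d$ is attained by $\mathcal D_{\mathcal F}$, and choice (ii) otherwise. Put
$$M=\sum_h\sum_{t\le T}|\mathbb E_{\mu_h^t}\phi_{f^t,h}|,\qquad W=\sum_h\sum_{t\le K}w_h^t .$$
By Lemma 14(i) below, $\sum_h\mathbb E_\pi\ell_h(f^\circ)^2\le2+8H\rho^2=O(1)$ for every deterministic policy $\pi$. For choice (ii), Lemma 5 gives $\sum_{t\le K}w_h^t\le K/H+\sum_{t\le K}\ell_h^t(f^\circ)^2+4\beta_h$. Thus $\mathbb EW=O(K)$ for both choices.

On the good event, $f^t\in\mathcal B^{t-1}$ for $t\le T$. By Lemma 11, we may apply Lemma 12 at each step with $\beta=O(\iota\beta_h)$ and $\kappa=\kappa_h$. Note that $\beta_h\kappa_h=\sqrt{\beta_hD}$, and that $L$ and $\log(2/\omega)$ are $O(\iota)$. Summing over $h$ with Cauchy–Schwarz gives
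$$M\le\sqrt{HK}+O\Big(\iota\sqrt{d\bar\beta W}+\iota^3d\sqrt{H\bar\beta D}\Big).$$
Alternatively, we may apply Lemma 12 with $w_t=1$, $\kappa=0$ and $\omega=1/\sqrt K$. This gives
$$M\le H\sqrt K+O\Big(\iota\sqrt{dH\bar\beta K}+\iota dH\Big)=O\Big(\iota\sqrt{dH\bar\beta K}\Big).$$
Since $M\le2HK$ always, the complement of the good event contributes at most one to $\mathbb EM$. By Jensen's inequality,
$$\mathbb EM=O\Big(\min\Big\{\iota\sqrt{d\bar\beta K}+\iota^3d\sqrt{H\bar\beta D},\ \iota\sqrt{dH\bar\beta K}\Big\}\Big).\tag{4}$$

**Step 2. A large budget is rarely exhausted.** Put $\Delta_t=|U^t-V^{\pi^t}|$. By (1), $\Delta_t$ is at most the conditional expectation of $\sum_h|\mathbb E_{\mu_h^t}\phi_{f^t,h}|$ given the earlier rounds. For choice (ii), this uses Jensen's inequality. The length $n_t$ is independent of the earlier rounds, and $\mathbb En_t\le1+\log K$. Therefore
$$\mathbb E\sum_{t\le T}n_t\Delta_t\le(1+\log K)\,\mathbb EM .$$
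By (4), the right side is at most $D/8$ whenever
$$D\ge D^\star:=C\min\Big\{\iota^2\sqrt{d\bar\beta K}+\iota^8d^2H\bar\beta,\ \iota^2\sqrt{dH\bar\beta K}\Big\},$$
where $C$ is a large absolute constant.

Suppose the good event holds and the counter exceeds $D$ within $K$ episodes. Then (3) gives $\sum_{t\le T}n_t\Delta_t\ge D-\sqrt{K\iota}\ge D/2$. By Markov's inequality, an epoch with $D\ge D^\star$ exhausts its budget with probability at most $1/4+\delta/(4KH)\le1/2$.

**Step 3. Summing over epochs.** We have $D_0\le3\sqrt{\bar\beta K}\le D^\star$, so some budget $D$ in the schedule lies in $[D^\star,2D^\star)$. The algorithm moves beyond this budget with probability at most $2^{-\iota}\le\delta/2$. At most $K$ epochs are started, so all their good events hold with probability at least $1-\delta/4$. With probability at least $1-\delta$, Lemma 10 therefore gives
$$\mathrm{Reg}(K)\le2\iota(D_0+2D_0+\dots+D)\le8\iota D^\star .$$
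Substituting $\bar\beta\le3\iota\Lambda$ proves the theorem. ∎

### B.2 Proofs of concentration lemmas

**Lemma 13.** Let $(z_i)$ be an adapted sequence, let $\mathbb E_{i-1}$ denote conditional expectation given the past, and let $x>0$. Each of the following holds for all $t$ simultaneously, with probability at least $1-e^{-x}$.

(i) If $|z_i|\le1/2$ and $\mathbb E_{i-1}z_i=0$, then $\sum_{i\le t}(z_i-z_i^2)\le x$.

(ii) If $|z_i|\le1$, then $\sum_{i\le t}(z_i-\mathbb E_{i-1}z_i-\mathbb E_{i-1}z_i^2)\le x$.

(iii) If $z_i\in\{0,1\}$, then $z_1=\dots=z_t=0$ implies $\sum_{i\le t}\mathbb E_{i-1}z_i\le x$.

*Proof.* The exponentials of the sums in (i) and (ii) are supermartingales, because $e^{z-z^2}\le1+z$ for $|z|\le1/2$ and $e^z\le1+z+z^2$ for $|z|\le1$. In (iii), $\prod_{i\le t}(1-z_i)e^{\mathbb E_{i-1}z_i}$ is a supermartingale, because $(1-p)e^p\le1$. Apply Ville's maximal inequality. ∎

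For a deterministic policy $\pi$, put $e_{H+1}=0$ and
$$e_h(f,\pi)=\mathbb E_\pi\Big[(f_h(s_h,a_h)-V_h^\pi(s_h))^2+(V_{f,h}(s_h)-V_h^\pi(s_h))^2\Big].$$

**Lemma 14.** Every deterministic policy $\pi$ satisfies (i) $\sum_h\mathbb E_\pi\ell_h(Q^\star)^2\le1$ and (ii) $e_h(Q^\star,\pi)\le2(V^\star-V^\pi)$.

*Proof.* Let $Y_h=\sum_{j<h}r_j+V_h^\star(s_h)$ and $Y_h'=\sum_{j<h}r_j+Q_h^\star(s_h,a_h)$. Then $0\le Y_h'\le Y_h\le1$, and $Y_h'$ is the conditional mean of $Y_{h+1}$. Since $\ell_h(Q^\star)=Y_h'-Y_{h+1}$,
$$\mathbb E_\pi\ell_h(Q^\star)^2=\mathbb E_\pi(1-Y_{h+1})^2-\mathbb E_\pi(1-Y_h')^2\le\mathbb E_\pi(1-Y_{h+1})^2-\mathbb E_\pi(1-Y_h)^2 .$$
Summing over $h$ proves (i).

Under $\pi$ we have $0\le V_h^\pi(s_h)\le Q_h^\star(s_h,a_h)\le V_h^\star(s_h)\le1$. So each square in $e_h(Q^\star,\pi)$ is at most $V_h^\star(s_h)-V_h^\pi(s_h)$. The mean of this difference is $\mathbb E_\pi Y_h-V^\pi\le V^\star-V^\pi$, which proves (ii). ∎

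The good event is the intersection of (3) with all the applications of Lemma 13 below, each made for the whole run of $K$ rounds. The maximal Azuma–Hoeffding inequality gives (3) with failure probability at most $2e^{-2\iota}$. The other applications are as follows.

- The mean test uses $O(KH\log(2K))$ applications with $x=\iota$.
- At each step $h$, we use $O(|\mathcal Z_h||\mathcal Z_{h+1}|)$ applications with $x=\beta_h$.
- At each step $h$, we use $O(|\mathcal Z_h|^2|\mathcal Z_{h+1}|^2|\mathcal Y_h|)$ applications with $x=2\beta_h$.

The total failure probability is $O(K^2He^{-\iota})$, which is at most $\delta/(4KH)$ when $c$ is large.

#### B.2.1 Proof of Lemma 10

Throughout, $|\ell_h(f^\circ)-\ell_h(Q^\star)|\le2\rho=4/K$.

*Mean test.* Fix a round and a step. Condition on the earlier rounds and on the batch length, and put $S=\sum\ell_h(Q^\star)^2\le K$. Apply Lemma 13(i) to $\pm\lambda\ell_h(Q^\star)$ for every power of two $\lambda\in[1/(2K),1/2]$. This gives $|\sum\ell_h(Q^\star)|\le\lambda S+\iota/\lambda$. The largest such $\lambda$ not exceeding $\sqrt{\iota/S}$ yields
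$$\Big|\sum\ell_h(Q^\star)\Big|\le3\sqrt{\iota S}+2\iota .$$
Replacing $Q^\star$ by $f^\circ$ changes each of the sum and $\sqrt S$ by at most $4$. Since $4+12\sqrt\iota+2\iota\le18\iota$, the function $f^\circ$ passes.

*Pointwise test.* Each sequence $b_i$ used to test $f^\circ$ lies in $[-1,1]$, and $b_i$ is determined before $s_{h+1}^i$ is drawn. Lemma 13(i) with $z_i=\eta b_i\ell_h^i(Q^\star)$ gives $\sum_{i\le t}(z_i-z_i^2)\le2\beta_h$. The map $z\mapsto z-z^2$ is $2$-Lipschitz on $[-1/2,1/2]$. Replacing $Q^\star$ by $f^\circ$ therefore adds at most $8\eta\le\beta_h$, and $f^\circ$ passes.

*Return test.* For $f\in\mathcal Z$, let $X_i(f)$ be the $i$th summand of $\mathcal L_h^t(f)$ minus $2(V_h^{\pi^i}(s_h^i)-R_h^i)^2$. Given $s_h^i$, the return $R_h^i$ has mean $V_h^{\pi^i}(s_h^i)$. The identity $(p-R)^2-(v-R)^2=(p-v)(p+v-2R)$ then shows that
$$|X_i(f)|\le2,\qquad\mathbb E_{i-1}X_i(f)=e_h(f,\pi^i),\qquad\mathbb E_{i-1}X_i(f)^2\le8e_h(f,\pi^i).$$
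Apply Lemma 13(ii) to $\pm X_i(f)/16$ with $x=\beta_h\le D$. For all $f\in\mathcal Z$ and all $t$,
$$\tfrac12\sum_{i\le t}e_h(f,\pi^i)-16D\le\sum_{i\le t}X_i(f)\le\tfrac32\sum_{i\le t}e_h(f,\pi^i)+16D.\tag{5}$$

We now use induction on $t\le T$. Suppose $f^\circ\in\mathcal B^{t-1}$, so that $U^i\ge V^\star-\rho$ for all $i\le t$. Consider the episodes of rounds $1,\dots,t$ whose index is at most $\tau$. After them the counter is at most $D+1$. By (3), their regret is at most
$$K\rho+(D+1)+\sqrt{K\iota}\le2D .$$
Each of these rounds contributes at least one such episode, so $\sum_{i\le t}(V^\star-V^{\pi^i})\le2D$. Lemma 14(ii) gives
$$\sum_{i\le t}e_h(f^\circ,\pi^i)\le\sum_{i\le t}\big(2e_h(Q^\star,\pi^i)+4\rho^2\big)\le8D+16/K\le10D .$$
By (5), $\sum_{i\le t}X_i(f^\circ)\le31D$, while $\sum_{i\le t}X_i(f')\ge-16D$ for every $f'\in\mathcal Z$. So $f^\circ$ passes the return test, and $f^\circ\in\mathcal B^t$. The case $t=T$ gives the regret claim. ∎

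#### B.2.2 Proof of Lemma 11

Fix $t\le T$, $f\in\mathcal B^t$ and $h$.

*Survivors are close to $f^\circ$.* Since $f$ passes the return test, $\sum_{i\le t}X_i(f)\le31D+50D$. By (5), $\sum_{i\le t}e_h(f,\pi^i)\le194D$, and this holds at every step. Put $\gamma_i=(\ell_h^i(f)-\ell_h^i(f^\circ))^2\in[0,4]$ and $\bar\gamma_i=\mathbb E_{i-1}\gamma_i$. Then
$$\bar\gamma_i\le4\sum_{j\in\{h,h+1\}}\big(e_j(f,\pi^i)+e_j(f^\circ,\pi^i)\big).$$
Together with Lemma 13(ii) applied to $\gamma_i/4$, this gives
$$\sum_{i\le t}\bar\gamma_i=O(D),\qquad\sum_{i\le t}\gamma_i\le2\sum_{i\le t}\bar\gamma_i+4\beta_h=O(D).\tag{6}$$

*Choice (i).* Put $\sigma_i^2=\mathbb E_{\pi^i}\ell_h(f)^2$ and $q_i=m_i^2/(\sigma_i^2+m_i)$, with $q_i=0$ if $m_i=0$. For a fixed pair $(f_h,f_{h+1})$, let $P_i$ be the probability, given the earlier rounds, that it fails the mean test of round $i$ at step $h$. We claim that
$$q_i\le1600\,\iota\,(P_i+1/K).\tag{7}$$

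This is clear if $q_i<400\iota/K$. Otherwise put $n^\star=400\iota/q_i$, which lies in $[1,K]$ because $q_i\le1$. Then $\Pr(n_i\ge n^\star)\ge1/(2n^\star)$. Condition on $n_i=n\ge n^\star$, so that $nm_i^2\ge400\iota(\sigma_i^2+m_i)$. By the inequalities of Chebyshev and Markov, each of the events
$$\Big|\sum\ell_h(f)\Big|\ge nm_i/2,\qquad\sum\ell_h(f)^2\le4n\sigma_i^2$$
has probability at least $3/4$. When both occur, the threshold of the mean test is at most
$$6\sqrt{\iota n\sigma_i^2}+18\iota\le\Big(\frac6{20}+\frac{18}{400}\Big)nm_i<\frac{nm_i}2,$$
so the pair fails. Hence $P_i\ge1/(4n^\star)$, which proves (7).

Apply Lemma 13(iii), with $x=\beta_h$, to the failure indicators of every pair. Our survivor $f$ then has $\sum_{i\le t}P_i\le\beta_h$, so
$$\sum_{i\le t}q_i\le1600\,\iota(\beta_h+1).\tag{8}$$
The first assertion follows because $m_i^2\le6q_i$.

For the second, note that $\sigma_i^2\le2w_h^i+2\bar\gamma_i$. If $\bar\gamma_i\le\kappa_hm_i$, then $\sigma_i^2+m_i\le3(w_h^i+\kappa_hm_i)$. Otherwise $m_i/\kappa_h\le\bar\gamma_i/\kappa_h^2$. In both cases,
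$$\frac{m_i^2}{w_h^i+\kappa_hm_i}\le3q_i+\frac{\bar\gamma_i}{\kappa_h^2}.$$
Sum over $i$, and use (6), (8) and $D/\kappa_h^2=\beta_h$.

*Choice (ii).* By Assumption 2, some $g\in\mathcal Y_h$ is within $\rho$ of $\mathcal T_hf_{h+1}$. Consider the pointwise test with this $g$ and with $f'=f^\circ$. Then $|u_i-\phi_{f,h}(x_h^i)|\le\rho$. Write $\ell_i=\ell_h^i(f)$ and $\xi_i=\ell_i-\phi_{f,h}(x_h^i)$.

For either sequence $b_i$, Lemma 13(i) gives $\sum_{i\le t}(-\eta b_i\xi_i-\eta^2b_i^2\xi_i^2)\le2\beta_h$. Add this to the test inequality, divide by $\eta$, and use $K\rho=2$. We obtain
$$S:=\sum_{i\le t}b_iu_i\le\eta\sum_{i\le t}b_i^2(\ell_i^2+\xi_i^2)+O(\beta_h).\tag{9}$$

First take $b_i=u_i$. Since $\ell_i^2+\xi_i^2\le5$, we have $S\le5\eta S+O(\beta_h)$, so $\sum_iu_i^2=O(\beta_h)$. As $m_i\le|u_i|+\rho$, the first assertion follows.

Now take $b_i=u_i/(w_h^i+\kappa_h|u_i|)$. Then
$$|b_i|\le1/\kappa_h,\qquad b_i^2w_h^i\le b_iu_i,\qquad b_i^2u_i^2\le b_iu_i .$$
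Lemma 5, applied to $u=f_h-g$, gives
$$\sum_{i\le t}b_i^2\ell_h^i(f^\circ)^2\le12\sum_{i\le t}b_i^2w_h^i+16\beta_h\le12S+16\beta_h .$$
By (6), $\sum_ib_i^2\gamma_i=O(D/\kappa_h^2)=O(\beta_h)$. Moreover,
$$\ell_i^2+\xi_i^2\le4\ell_i^2+3u_i^2+3\rho^2\le8\ell_h^i(f^\circ)^2+8\gamma_i+3u_i^2+3\rho^2 .$$
Substituting these bounds into (9) gives $S\le99\eta S+O(\beta_h)$. Since $\eta=1/200$,
$$S=\sum_{i\le t}\frac{u_i^2}{w_h^i+\kappa_h|u_i|}=O(\beta_h).$$
The map $u\mapsto u^2/(w+\kappa_h|u|)$ is $1$-Lipschitz. Replacing $|u_i|$ by $m_i$ therefore adds at most $K\rho=2$, which proves the second assertion. ∎

### B.3 Proof of Lemma 5

Add an index $0$ with $\psi_{i,0}\equiv-1$. For $j\in J\cup\{0\}$, put
$$C_{t,j}=\prod_{i\le t}\Big(1+\tfrac12\psi_{i,j}(p_i)(y_i-p_i)\Big)>0 .$$
In round $t$, consider the continuous function $\Psi(p)=\sum_jC_{t-1,j}\psi_{t,j}(p)$. If $\Psi$ has a zero in $[0,1]$, let $p_t$ be the smallest one. Otherwise let $p_t=1$ if $\Psi>0$, and $p_t=0$ if $\Psi<0$. In every case $\Psi(p_t)(y_t-p_t)\le0$. So $\sum_jC_{t,j}$ never increases, and $C_{t,j}\le|J|+1$.

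Now use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, together with $(y-p)^2\le y+p$. This gives
$$\sum_{i\le t}\Big[\tfrac12\psi_{i,j}(p_i)(y_i-p_i)-\tfrac14|\psi_{i,j}(p_i)|(y_i+p_i)\Big]\le\log(|J|+1).$$
The cases $j\in J$ and $j=0$ are the two assertions. ∎

### B.4 Proof of Lemma 12

Divide the rounds into $L$ groups according to the interval $(w/2,w]$ containing $w_t$, where $w\in\{5\cdot2^{-j}:0\le j<L\}$. Fix a group, let $T_w$ be its size, and fix $\epsilon\ge\omega$.

Process in order the rounds $t$ of this group with $|\mathbb E_{\mu_t}\phi_t|>\epsilon$. Start with a sequence of empty bins, and put $t$ into the first bin $I$ for which $\sum_{i\in I}(\mathbb E_{\mu_i}\phi_t)^2\le\epsilon^2$. Each bin is an $\epsilon$-independent sequence, so it holds at most $d$ rounds.

Suppose $t$ skips a bin $I$, and put $S=\sum_{i\in I}(\mathbb E_{\mu_i}\phi_t)^2>\epsilon^2$. This bin contributes at least
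$$\frac S{w+\kappa\sqrt S}\ge\frac{\epsilon^2}{w+\kappa\epsilon}$$
to the sum in the hypothesis. So $t$ skips at most $\beta(w+\kappa\epsilon)/\epsilon^2$ bins. The number of processed rounds is therefore at most
$$\min\Big\{T_w,\ \frac{d\beta w}{\epsilon^2}\Big\}+d+\frac{d\beta\kappa}\epsilon .$$
Integrating over $\epsilon\in[\omega,2]$ shows that the group contributes at most
$$T_w\omega+2\sqrt{d\beta wT_w}+2d+d\beta\kappa\log(2/\omega)$$
to $\sum_t|\mathbb E_{\mu_t}\phi_t|$. Sum over the groups, using Cauchy–Schwarz and $\sum_wwT_w\le2\sum_tw_t$. ∎

## C Proof of Theorem 8

**Construction.** There are two states: the initial state $s^0$ and an absorbing state $s^+$. The action set is $[m]^n$. The only nonzero reward is $r_H(s^+,\cdot)=1$. The MDPs are indexed by $\theta_1,\dots,\theta_{H-1}\in[m]^n$. At step $h<H$, action $a$ moves $s^0$ to $s^+$ with probability
$$p_h(a)=\frac1{2H}+\alpha\,\big|\{j:a_j=\theta_{h,j}\}\big|,\qquad\alpha=\sqrt{\frac m{32HK}} .$$
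Since $K\ge mn^2H$, the largest value $p^\star=1/(2H)+\alpha n$ is at most $1/H$.

We have $Q_H^\star=r_H$ and $Q_h^\star(s^+,\cdot)=1$. For $h<H$,
$$Q_h^\star(s^0,a)=1-(1-p_h(a))(1-p^\star)^{H-h-1}.$$
Let $\mathcal F_H=\{r_H\}$, and let $\mathcal F_h$ consist of the $m^n$ functions obtained by varying $\theta_h$. Every $f\in\mathcal F$ has $V_{f,h}=V_h^\star$, so $\mathcal T_hf_{h+1}=Q_h^\star\in\mathcal F_h$. This proves property 1.

Residuals vanish at $s^+$. At $s^0$, they are linear in the indicator encoding of $a$ in $\mathbb R^{mn}$, with norm product at most $\sqrt2\,\alpha n\le1$. Property 2 now follows from (2).

**Regret.** Draw $\theta$ uniformly at random. It suffices to consider deterministic algorithms. In each episode, such an algorithm fixes the actions $a_1,\dots,a_{H-1}$ that it will use while at $s^0$. The regret of the episode is
$$\sum_{h<H}\Pr(s_h=s^0)(1-p^\star)^{H-h-1}(p^\star-p_h(a_h))\ge\frac\alpha e\,\big|\{(h,j):a_{h,j}\ne\theta_{h,j}\}\big|,$$
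because $(1-1/H)^{H-2}\ge1/e$.

Fix $(h,j)$ and all other coordinates of $\theta$. Let $\mathsf P_i$ be the law of the interaction when $\theta_{h,j}=i$. Let $\mathsf P_0$ be the law when coordinate $j$ contributes nothing to $p_h$. Let $K_i$ count the episodes with $a_{h,j}=i$.

All transition probabilities $p_h(a)$ lie in $[1/(2H),1/2]$. The chain rule and the bound $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ therefore give $\mathrm{KL}(\mathsf P_0\|\mathsf P_i)\le4H\alpha^2\,\mathbb E_0K_i$. By the inequalities of Pinsker and Jensen,
$$\frac1m\sum_{i=1}^m\mathbb E_iK_i\le\frac Km+K\sqrt{\frac{2H\alpha^2K}m}\le\frac{3K}4 .$$
Each of the $(H-1)n$ coordinates is thus wrong in at least $K/4$ episodes on average. The expected regret is at least $\alpha(H-1)nK/(4e)=\Omega(n\sqrt{mHK})$, which proves property 3. ∎

## D Proof of Theorem 9

For $Q^\star$, the tested variable has mean zero and absolute value at most one. The mean test argument in Appendix B.2.1 shows that $Q^\star$ is never eliminated, so $U^t\ge V^\star$.

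The proof of (8) uses only that the tested variables are i.i.d. within a round and depend on $f$ through $(f_h,f_{h+1})$. It therefore applies here. Put $\varepsilon_i=\mathbb E_{\pi^i}\phi_{f,h}(s_h,\pi_{f,h}(s_h))$. The tested variable has mean $\varepsilon_i/|\mathcal A|$ and second moment at most $4/|\mathcal A|$, so $q_i\ge\varepsilon_i^2/(6|\mathcal A|)$. By (8), every $f\in\mathcal B^t$ satisfies $\sum_{i\le t}\varepsilon_i^2=O(|\mathcal A|\iota\beta_h)$.

Apply Lemma 12 to the V-type residuals with $w_t=1$, $\kappa=0$ and $\omega=\epsilon/H$. By (1) and optimism,
$$\frac1K\sum_{t\le K}(V^\star-V^{\pi^t})\le\epsilon+O\bigg(\iota\sqrt{\frac{d|\mathcal A|H\bar\beta}K}+\frac{\iota dH}K\bigg).$$
The right side is at most $2\epsilon$ for a suitable $K=\tilde O(d|\mathcal A|H\Lambda/\epsilon^2)$.

Finally, Lemma 13(ii) with $z_t=n_t/K$ gives $\sum_tn_t\le K(2+2\log K+\iota)$. The algorithm thus uses $O(HK\iota)$ episodes. The events used in this proof fail with total probability $O(K^2He^{-\iota})\le\delta$. ∎
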